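# Optional stopping with the Bayes factor for the Kendall rank correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form Bayes factors for Kendall's $\tau$ use the limiting normal density of the test statistic in place of a likelihood, so the martingale argument that justifies optional stopping does not apply to them. We show that its main conclusion nevertheless holds exactly. There is an absolute constant $m$ such that, under independence, for every prior and every $k\ge2$, the probability that the Bayes factor against independence ever reaches $k$ from the $m$th observation onward is at most $1/k$. The bound is best possible. It does not extend to a bound on the expected Bayes factor under general stopping rules, and we determine the leading term of the excess for narrow truncated normal priors. It also fails when the prior scale shrinks like $n^{-b}$ with $0<b<1/2$, although such priors give consistent Bayes factors.

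## 1 Introduction

Kendall's $\tau$ measures association by comparing the numbers of concordant and discordant pairs in a sample. Let $(x_i,y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with continuous margins. Tests of $H_0:\tau=0$ against $H_1:\tau=\Delta\ne0$ are usually based on

$$T_n^*=\frac{S_n}{\sigma_n},\qquad S_n=\sum_{i<j\le n}\operatorname{sgn}(x_i-x_j)\operatorname{sgn}(y_i-y_j),\qquad \sigma_n^2=\frac{n(n-1)(2n+5)}{18}.\tag{1}$$

This standardization presumes that $X$ and $Y$ are independent. We take independence as the null model and write $P$ and $E$ for probability and expectation under it.

Yuan and Johnson (2008) proposed to use the limiting laws of such statistics as likelihoods. Van Doorn et al. (2018) and Zhang, Ye and Wang (2021) developed this idea with the working model $T_n^*\sim N(3\sqrt n\Delta/2,1)$. For a prior $\Pi$ on $\Delta$, the Bayes factor against the null is then

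$$B_n=\frac1{\mathrm{BF}_{01}}=\int\frac{\phi(T_n^*-3\sqrt n\Delta/2)}{\phi(T_n^*)}\,\Pi(d\Delta),\tag{2}$$

where $\phi$ is the standard normal density. Zhang, Ye and Wang chose the truncated normal prior $TN(\lambda_n,\kappa_n^2,-1,1)$ and studied consistency, allowing $\kappa_n$ to be of order $n^{-b}$ with $0\le b<1/2$.

One attraction of Bayes factors is that they may be inspected after every observation. A genuine Bayes factor against a simple null is a nonnegative supermartingale, so Ville's (1939) inequality gives the *universal bound* on misleading evidence (Royall, 2000):

$$P(B_n\ge k\text{ for some }n)\le 1/k.\tag{3}$$

Hendriksen, de Heide and Grünwald (2021) treat composite nulls with a group structure. These results require a true likelihood ratio, which (2) is not. We therefore ask: **does the working Bayes factor (2) obey the universal bound?**

The closest results we know are limit theorems. Robbins and Siegmund (1970) showed that crossing probabilities of rescaled mixture boundaries for partial sums converge to their Brownian values. Bibaut, Kallus and Lindon (2022) treated dependent observations and varying levels, and Cai, Hu and Li (2026) treated $U$-statistics of degree two. In each case the nominal level is guaranteed only in the limit as the monitoring times tend to infinity. Exact guarantees exist for other procedures, such as concentration-based boundaries (Manole and Ramdas, 2023) and martingales built from sequential ranks (Henzi and Law, 2024), but they do not give (3) for $B_n$.

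Our answer has three parts.

- After an absolute number of initial observations, (3) holds with no error term, simultaneously for all priors and all $k\ge2$. For $k$ above an absolute constant it holds from the start.
- Other stopping rules can raise the expected Bayes factor above one, but never above an absolute constant. For the prior $TN(0,\kappa^2,-1,1)$ with $\kappa\to0$, the largest excess is asymptotic to an explicit multiple of $\kappa\log\log(1/\kappa)$.
- For a prior scale proportional to $n^{-b}$, the bound can be exceeded by any factor below $1/(1-2b)$.

Section 2 states and discusses these results. Section 3 contains concluding remarks, and all proofs are in the Appendix.

## 2 Sequential Bayesian inference

Section 2.1 treats a fixed sample size, Section 2.2 threshold rules, Section 2.3 general stopping rules, and Section 2.4 priors that change with $n$. The letters $c$ and $C$ denote positive constants that may vary between occurrences. They are absolute unless stated otherwise.

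### 2.1 The working likelihood ratio

Put $\theta=3\Delta/2$ and $Z_n=\sqrt n\,T_n^*$, and write $\Pi$ also for the induced prior on $\theta$. Then

$$B_n=\int L_n(\theta)\,\Pi(d\theta),\qquad L_n(\theta)=\exp(\theta Z_n-n\theta^2/2).$$

We allow any probability measure on the real line as a prior. Named priors always refer to $\Delta$. For the prior $N(0,\kappa^2)$,

$$B_n=(1+v_n)^{-1/2}\exp\Big\{\frac{v_nT_n^{*2}}{2(1+v_n)}\Big\},\qquad v_n=\frac{9n\kappa^2}{4}.\tag{4}$$

Truncating this prior to $[-1,1]$ multiplies (4) by the ratio of the posterior probability of $[-1,1]$ to its prior probability.

The classical product formula for the null distribution of $S_n$ gives the following estimate.

**Proposition 1.** *For all $n\ge2$ and all real $\theta$,*
$$\exp(-Cn\theta^4)\le E L_n(\theta)\le\exp\{-cn\min(\theta^4,1)\}.$$

In particular $EB_n\le1$, so $P(B_n\ge k)\le1/k$ for each single sample size.

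### 2.2 The universal bound under a fixed prior

**Theorem 1.** *(i) For every $k_1>1$ there is an integer $m=m(k_1)$ such that, for every prior $\Pi$ and every $k\ge k_1$,*
$$P(B_n\ge k\text{ for some }n\ge m)\le1/k.\tag{5}$$
*(ii) For this $m$ and each $k\ge k_1$, the left side of (5) tends to $1/k$ under the prior $TN(0,\kappa^2,-1,1)$ as $\kappa\to0$.*

**Corollary 1.** *There is an absolute constant $k_0$ such that $P(B_n\ge k\text{ for some }n\ge2)\le1/k$ for every prior and every $k\ge k_0$.*

For example, take $m=m(2)$ and use (4). For all $\kappa>0$ and $0<\alpha\le1/2$,
$$P\Big\{T_n^{*2}\ge\Big(1+\frac1{v_n}\Big)\log\frac{1+v_n}{\alpha^2}\text{ for some }n\ge m\Big\}\le\alpha .$$
The Gaussian mixture boundary thus applies to Kendall's statistic without any correction.

Part (ii) shows that skipping the first $m-1$ inspections creates no uniform margin in which an approximation error could be absorbed. Nor can the theorem be obtained by linearization, because it is false for the linear part of $Z_n$. That part is a sum of independent copies of $h=3uv$, where $u,v$ are independent and uniform on $[-1,1]$. Since $Eh^4=81/25>3$, we have $Ee^{\theta h}>e^{\theta^2/2}$ for small $\theta\ne0$. With a point prior at such a $\theta$, the Cramér–Lundberg estimate shows that the linearized Bayes factor reaches $k$ with probability of order $k^{-r}$ for some $r<1$.

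The proof uses the framework of nonlinear renewal theory (Lai and Siegmund, 1977), in which a statistic is a random walk plus a slowly varying remainder. For small $\theta$, the remainder perturbs $L_n(\theta)$ by a relative amount of order $|\theta|$. The overshoot above the threshold yields a saving of the same order. The key step, Lemma 2, shows that stopping at a boundary hardly biases the remainder, uniformly over all boundaries. The overshoot therefore prevails.

### 2.3 General stopping rules

Define
$$\mathcal E_m(\Pi)=\sup_N E[B_N;\,N<\infty],$$
where $N\ge m$ ranges over all stopping times of the observations. The sequence $(B_n)_{n\ge m}$ is called an *e-process* if $\mathcal E_m(\Pi)\le1$. Establishing this property is the standard way to prove (5).

**Theorem 2.** *(i) $\sup_\Pi\mathcal E_2(\Pi)<\infty$.*

*(ii) For each fixed $m\ge2$ and $\Pi=TN(0,\kappa^2,-1,1)$, as $\kappa\to0$,*
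$$\mathcal E_m(\Pi)=1+\Big(\frac{18}{\pi^2}\sqrt{\frac2\pi}+o(1)\Big)\,\kappa\log\log\frac1\kappa .$$

Thus, for narrow priors, $B_n$ satisfies the conclusion (5) of Ville's inequality without being an e-process. The stopping rule that attains the excess uses the observed values as well as their ranks. By part (i) and Markov's inequality, (3) holds for all priors, all $k$ and all $n\ge2$ up to an absolute factor.

### 2.4 The selection of the hyperparameters

Suppose now that the prior is recomputed at each inspection, as the consistency theorem of Zhang, Ye and Wang permits. Grünwald, de Heide and Koolen (2024) note that priors depending on the sample size conflict with the Bayesian justification of optional stopping. The next theorem gives a lower bound on the resulting inflation.

**Theorem 3.** *Let $0<b<1/2$ and $m\ge2$, and compute $B_n$ with the prior $TN(0,\kappa_n^2,-1,1)$, where $\kappa_n=\kappa n^{-b}$. Then*
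$$\liminf_{k\to\infty}\ \liminf_{\kappa\to0}\ k\,P(B_n\ge k\text{ for some }n\ge m)\ge\frac1{1-2b}.$$

All exponents $0\le b<1/2$ give consistency for these centered priors, but only $b=0$ admits a guarantee like Theorem 1. If the data are to be monitored, the hyperparameters should be chosen once and then held fixed.

## 3 Concluding remarks

With a fixed prior, the working Bayes factor for Kendall's $\tau$ obeys the same bound on misleading evidence as a genuine Bayes factor, after an initial period that does not depend on the prior. The guarantee concerns threshold crossings. It does not give the e-process property, and it is lost when the prior shrinks polynomially with $n$.

We have not evaluated $m$ or $k_0$ numerically, and the values supplied by the proof would be far too large for practical use. Whether $m=2$ suffices remains open. Tied observations and null values $\tau_0\ne0$ are not covered.

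## Appendix

### Proof of Proposition 1

The inversion table of a uniform permutation shows that $S_n$ is a sum of independent variables, the $j$th uniform on $\{1-j,3-j,\dots,j-1\}$. Hence $Ee^{tS_n}=\prod_{j=2}^n\sinh(jt)/(j\sinh t)$. Let
$$q(x)=\frac{x^2}6-\log\frac{\sinh x}x=\sum_{l\ge1}\Big\{\frac{x^2}{\pi^2l^2}-\log\Big(1+\frac{x^2}{\pi^2l^2}\Big)\Big\}.$$
Since $\sigma_n^2=\sum_{j=2}^n(j^2-1)/3$, taking $t=\theta\sqrt n/\sigma_n$ gives
$$\log EL_n(\theta)=-\sum_{j=2}^n\{q(jt)-q(t)\}.$$
The function $q$ is increasing and convex in $x^2$ and vanishes at zero, so $q(t)\le q(jt)/4$ for $j\ge2$. Also $c\min(x^4,1)\le q(x)\le Cx^4$, and $2|\theta|\le n|t|\le3|\theta|$. The lower bound follows at once. The upper bound follows by keeping only the terms with $j>n/2$. ∎

### A change of measure

Let $F_X,F_Y$ be the marginal distribution functions. Under $P$, the points $\omega_i=(u_i,v_i)=(2F_X(x_i)-1,\,2F_Y(y_i)-1)$ are uniform on $[-1,1]^2$. Up to null sets they generate the filtration $(\mathcal F_n)$ of the data. Put
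$$H(\omega,\omega')=3\operatorname{sgn}(u-u')\operatorname{sgn}(v-v'),\qquad h(\omega)=EH(\omega,\omega_2)=3uv.$$
Then $Eh=0$ and $Eh^2=1$. By antisymmetry of the sign function,
$$E[H(\omega_1,\omega_2)h(\omega_1)h(\omega_2)]=27\{E[\operatorname{sgn}(u_1-u_2)u_1u_2]\}^2=0.\tag{A1}$$
Moreover $Z_n=r_nA_n$, where
$$A_n=\frac1{n-1}\sum_{i<j\le n}H(\omega_i,\omega_j),\qquad r_n^2=\frac{2(n-1)}{2n+5}.$$

Let $|\theta|\le\theta_0$, a sufficiently small absolute constant. The map
$$w\mapsto E[H(\cdot,\omega_1)e^{\theta w(\omega_1)}]\big/Ee^{\theta w(\omega_1)}$$
sends the ball $\|w\|_\infty\le3$ into itself with Lipschitz constant $C|\theta|<1$. Let $w_\theta$ be its unique fixed point. (This is the mean-field equation of the Mallows model; see Starr, 2009.)

Let $Q=Q_\theta$ make the $\omega_i$ independent with density $f_\theta=e^{\theta w_\theta}/Ee^{\theta w_\theta}$ relative to the uniform law, and let $\mu=E_QH(\omega_1,\omega_2)$. Uniformly on the square,
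$$w_\theta=h+O(\theta),\qquad f_\theta=1+\theta h+O(\theta^2),\qquad \mu=2\theta+O(\theta^2).\tag{A2}$$
Uniqueness of the fixed point gives $f_\theta(-\omega)=f_\theta(\omega)$.

Call a bounded symmetric kernel $K$ *canonical* if $E_QK(\omega,\omega_2)=0$ for all $\omega$, and write $\xi_n(K)=(n-1)^{-1}\sum_{i<j\le n}K(\omega_i,\omega_j)$. Then $(n-1)\xi_n(K)$ is a $Q$-martingale. The kernel
$$g_\theta(\omega,\omega')=H(\omega,\omega')-w_\theta(\omega)-w_\theta(\omega')+\mu$$
is canonical. Put $Y_i=w_\theta(\omega_i)-\mu/2$, $W_n=\sum_{i\le n}Y_i$, $\xi_n=\xi_n(g_\theta)$ and $\varepsilon_n=(r_n-1)A_n$. Hoeffding's decomposition $A_n=W_n+\xi_n$ gives
$$Z_n=W_n+\zeta_n,\qquad \zeta_n=\xi_n+\varepsilon_n,\qquad|\varepsilon_n|\le C|A_n|/n\le C.$$

We use the Bernstein inequality of Arcones and Giné (1993, Proposition 2.3). For canonical $K$, with $\|K\|_2$ the norm in $L^2(Q)$,
$$Q(|\xi_n(K)|\ge x)\le C\exp\Big\{-\frac{cx}{\|K\|_2+(\|K\|_\infty^2x/n)^{1/3}}\Big\}.\tag{A3}$$
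Since $|\xi_n|\le Cn$, this yields
$$Q(|\xi_n|\ge x)+Q(|\zeta_n|\ge x)\le Ce^{-cx}.\tag{A4}$$

The $U$-statistic $A_n/n$ is a reverse martingale with mean $\mu/2$ and variance at most $C/n$. By Doob's inequality,
$$E_Q\sup_{n\ge m}|A_n|/n\le C(|\theta|+m^{-1/2}).\tag{A5}$$

Next, $\xi_{n+1}-\xi_n=n^{-1}\sum_{i\le n}g_\theta(\omega_i,\omega_{n+1})-\xi_n/n$ and $|\varepsilon_{n+1}-\varepsilon_n|\le C/n$. Apply Hoeffding's inequality conditionally on $\omega_{n+1}$, together with (A4). For each $d>0$ we obtain, uniformly in $\theta$,
$$\sum_{n\ge m}Q(|\zeta_{n+1}-\zeta_n|>d)\to0\qquad(m\to\infty).\tag{A6}$$

Finally, $\log f_\theta(\omega_i)-\theta Y_i$ is constant. Hence there is a number $\gamma=\gamma(\theta)$ with
$$L_n(\theta)=e^{\theta\zeta_n-n\gamma}\prod_{i\le n}f_\theta(\omega_i),\qquad 0\le\gamma\le C\theta^4.\tag{A7}$$
To verify the bounds on $\gamma$, note that $EL_n(\theta)=e^{-n\gamma}E_Qe^{\theta\zeta_n}$. The last factor is bounded away from $0$ and $\infty$ by (A4). Now let $n\to\infty$ in Proposition 1.

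### Four lemmas

**Lemma 1.** *Let $0<|\theta|\le\theta_0$ and $M=\lfloor|\theta|^{-5}\rfloor$. For any stopping time $N\ge2$, event $O\in\mathcal F_N$ and $a\in[0,1]$,*
$$E[L_N(\theta)(1-a|\theta|1_O);N<\infty]\le Q(N\le M)-a|\theta|\,Q(O,\,N\le M)+\theta E_Q[\zeta_N;N\le M]+C|\theta|^{3/2}.$$

*Proof.* By Proposition 1, the event $\{M<N<\infty\}$ contributes at most $\sum_{n>M}e^{-cn\theta^4}\le C\theta^2$. On $\{N\le M\}$, change measure by (A7) and drop the factor $e^{-N\gamma}$. Then use
$$e^x(1-a|\theta|1_O)\le1-a|\theta|1_O+x+x^2e^{|x|}+|\theta x|$$
with $x=\theta\zeta_N$. By (A4), $Q(\max_{n\le M}|\zeta_n|\ge t)\le CMe^{-ct}$. The last two terms therefore contribute at most $C\theta^2\log^2M\le C|\theta|^{3/2}$. ∎

**Lemma 2.** *Let $2\le m\le M$ and $R\ge1$. Let $K$ be canonical and let $y$ be a function such that*
$$|K|\le R,\quad|y|\le R,\quad\operatorname{Var}_Qy(\omega_1)\ge\tfrac12,\quad|E_Q[K(\omega_1,\omega_2)y(\omega_1)y(\omega_2)]|\le RM^{-1/5}.$$
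*Put $V_n=\sum_{i\le n}y(\omega_i)$, and let $V_n'$ be adapted with $Q(|V_n'-V_n|\ge x)\le Re^{-x/R}$ for all $n$ and $x$. For arbitrary constants $-\infty\le z_n^-<z_n^+\le\infty$, let $N=\inf\{n\ge m:V_n'\notin(z_n^-,z_n^+)\}$. Then*
$$|E_Q[\xi_N(K);N\le M]|+|E_Q[\xi_M(K);N>M]|\le C_R\,m^{-1/50}.$$

*Proof.* Constants in this proof may depend on $R$. On $\{N\le M\}$,
$$\frac1{N-1}=\frac1{M-1}+\sum_{n=N}^{M-1}\frac1{n(n-1)}.$$
Optional sampling for the martingale $(n-1)\xi_n(K)$ therefore gives
$$E_Q[\xi_N(K);N\le M]=E_Q[\xi_M(K);N\le M]+\sum_{n=m}^{M-1}\frac1nE_Q[\xi_n(K);N\le n].$$
Since $E_Q\xi_n(K)=0$, it suffices to prove
$$|E_Q[\xi_n(K);N>n]|\le Cn^{-1/50}\qquad(m\le n\le M).\tag{A8}$$
As $E_Q\xi_n(K)^2\le R^2$, we may assume that $n$ is large. Set $z_j^\pm=\pm\infty$ for $j<m$, and let $\ell=\lfloor n^{0.94}\rfloor$, $s=n^{0.42}$ and $\delta=2s\log n$.

(a) *Smoothing.* Write $1_{\{N>n\}}=1_{\{N>\ell\}}J$, where $J$ indicates that $z_j^-<V_j'<z_j^+$ for all $\ell<j\le n$. We smooth $J$ by exponential sums, a device familiar from Chernozhukov, Chetverikov and Kato (2013). Let
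$$F=e^{-G},\qquad G=\sum_{\ell<j\le n}\big\{e^{(V_j-z_j^+)/s}+e^{(z_j^--V_j)/s}\big\},\qquad\Gamma_\pm=\max_{\ell<j\le n}\pm(V_j-z_j^\pm).$$

Suppose that $|\Gamma_+|>\delta$, $|\Gamma_-|>\delta$, and $|V_j'-V_j|<\delta$ for all $\ell<j\le n$. If both $\Gamma_\pm$ are below $-\delta$, then $J=1$ and $G\le2/n$. Otherwise $J=0$ and $G\ge n^2$. In both cases $|J-F|\le2/n$.

Each $\Gamma_\pm$ equals $\pm V_\ell$ plus a variable independent of $V_\ell$. The Berry–Esseen theorem thus gives $Q(|\Gamma_\pm|\le\delta)\le C\delta/\sqrt\ell$. The condition on $V'-V$ fails with probability at most $nRe^{-\delta/R}$. Hence $E_Q(J-F)^2\le Cn^{-0.05}\log n$. By the Cauchy–Schwarz inequality, replacing $J$ by $F$ in (A8) costs at most $Cn^{-1/50}$.

(b) *Early pairs.* The terms of $\xi_n(K)$ are orthogonal. Those with an index at most $\ell$ therefore have total $L^2$ norm at most $C\sqrt{\ell/n}\le Cn^{-0.03}$.

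(c) *Late pairs.* Fix $\ell<i<j\le n$ and condition on all other observations. Then $1_{\{N>\ell\}}$ is constant, and $F$ is a smooth function of $(y(\omega_i),y(\omega_j))\in\mathbb R^2$. Partial derivatives of $G$ of order $p$ are bounded by $s^{-p}G$. Those of $F$ of order $p\le3$ are therefore bounded by $Cs^{-p}$.

Expand $F$ to second order at the origin. Because $K$ is canonical, every monomial except $y(\omega_i)y(\omega_j)$ is orthogonal to $K(\omega_i,\omega_j)$. Using $n\le M$, we get
$$|E_Q[K(\omega_i,\omega_j)1_{\{N>\ell\}}F]|\le C(n^{-1/5}s^{-2}+s^{-3}).$$
Summing over pairs and dividing by $n-1$ gives at most $Cn^{-0.04}$. Together with (a) and (b), this proves (A8). ∎

**Lemma 3.** *There are absolute constants $d\in(0,1/2]$ and $m_1$ with the following property. Let $m\ge m_1$ and $|\theta|\le m^{-1/5}$. Let $-\infty\le z_n^-<0<z_n^+\le\infty$, with both sequences $|z_n^\pm|/n$ nonincreasing. Then $N=\inf\{n\ge m:Z_n\notin(z_n^-,z_n^+)\}$ satisfies*
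$$Q(N<\infty,\ z_N^--d<Z_N<z_N^++d)\le1/2.$$

*Proof.* Let $2p=P(h\ge5/2)>0$ and $\rho(d)=\sup_xP(|h-x|\le2d)$. The law of $h$ is continuous, so we can fix $d\le1/2$ with $20\rho(d)p^{-5}\le1/4$. By (A2), for large $m$ we have $|Y_i|\le4$ and $Q(\pm Y_i\ge2)\ge p$. Also, $Y_i$ falls in any given interval of length $3d$ with probability at most $2\rho(d)$.

Let $I_n=\{|\zeta_{n+1}-\zeta_n|>d\}$. As $m\to\infty$, the following events have probability $o(1)$, uniformly in $\theta$ and the boundaries:

- $\bigcup_{n\ge m}I_n$, by (A6);
- $\{|Z_n|>n/4\text{ for some }n\ge m\}$, by (A5);
- $\{Z_m\text{ is within }d\text{ of }z_m^+\text{ or }z_m^-\}$, by (A4) with $x=m^{1/4}$ and the Berry–Esseen theorem for $W_m$.

Outside these events, an exit through the upper boundary with overshoot less than $d$ must occur at some time $n+1>m$. It requires the $\mathcal F_n$-measurable event
$$D_n=\{N>n,\ z_{n+1}^+-5\le Z_n\le n/4\}.$$
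It also requires $Y_{n+1}$ to fall in an $\mathcal F_n$-measurable interval of length $3d$. The probability of such an exit is thus at most $2\rho(d)\sum_{n\ge m}Q(D_n)$.

If $D_n$ is nonempty, then $z_{n+1}^+\le n/4+5\le(n+1)/2$. Monotonicity of $z_n^+/n$ then gives $z_{n+5}^+\le z_{n+1}^++2$. Suppose that $D_n$ occurs, that $Y_{n+1},\dots,Y_{n+5}\ge2$, and that none of $I_n,\dots,I_{n+4}$ occurs. Then $Z_{n+5}\ge Z_n+7.5>z_{n+5}^+$. Consequently
$$p^5Q(D_n)\le Q(n<N\le n+5)+\sum_{j=n}^{n+4}Q(I_j).$$
Summing over $n$ gives $\sum_nQ(D_n)\le5p^{-5}+o(1)$. The lower boundary is treated in the same way. The total probability is at most $20\rho(d)p^{-5}+o(1)\le1/4+o(1)$. ∎

**Lemma 4.** *Let $0\le b<1/2$, $m\ge2$ and $k>1$, and use the prior $TN(0,\kappa^2n^{-2b},-1,1)$. Let $U(s)=e^{-s/2}\mathbb W(e^s)$, where $\mathbb W$ is a standard Brownian motion, and put*
$$G_k(t)=\big[(1+e^{-t})\{2\log k+\log(1+e^t)\}\big]^{1/2}.$$
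*Then*
$$\liminf_{\kappa\to0}P(B_n\ge k\text{ for some }n\ge m)\ge P\{|U(s)|>G_k((1-2b)s)\text{ for some }s\in\mathbb R\}.$$

*Proof.* Define $n_*$ by $9n\kappa^2n^{-2b}/4=(n/n_*)^{1-2b}$, so that $n_*\to\infty$ as $\kappa\to0$. By Donsker's theorem and (A4) with $\theta=0$, the process $s\mapsto T^*_{\lfloor n_*e^s\rfloor}$ converges in law to $U$, uniformly on compact sets. The truncation factor described after (4) tends to one uniformly for bounded $s$ and bounded $T_n^*$. Expression (4) exceeds $k$ exactly when $|T_n^*|>G_k(\log v_n)$. Apply the portmanteau theorem on a compact $s$-interval, and then enlarge the interval. ∎

### Proof of Theorem 1

(a) *The boundaries.* The function $\beta_n(z)=\int e^{\theta z-n\theta^2/2}\,\Pi(d\theta)$ is finite, smooth and convex, and $\beta_n(0)\le1<k$. Hence $\{\beta_n<k\}=(z_n^-,z_n^+)$ with $z_n^-<0<z_n^+$. For $n'\ge n$, Jensen's inequality gives
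$$\beta_{n'}(n'z/n)\ge\beta_n(z)^{n'/n},$$
so $|z_n^\pm|/n$ is nonincreasing. Thus $N=\inf\{n\ge m:B_n\ge k\}$ has the form required in Lemmas 2 and 3. Let $O$ be the event that $N<\infty$ and $Z_N\notin(z_N^--d,\,z_N^++d)$.

(b) *The saving from overshoot.* Suppose that $Z_N\ge z_N^++d$, and put $t=Z_N-d>0$. Then $\beta_N(t)\ge k$, so convexity gives $\beta_N'(t)\ge(k_1-1)/t$. Since $|\theta|e^{\theta t}\le1/(et)$ for $\theta<0$,
$$\int|\theta|e^{\theta t-N\theta^2/2}\,\Pi(d\theta)\le\beta_N'(t)+\frac2{et}\le\frac{k_1}{k_1-1}\,\beta_N'(t).$$
With $a=de^{-d}(k_1-1)/k_1$, convexity now yields
$$B_N-k\ge d\,\beta_N'(t)\ge a\int_{|\theta|\le1}|\theta|L_N(\theta)\,\Pi(d\theta).$$
The same lower bound for $B_N-k$ holds when $Z_N\le z_N^--d$. Therefore
$$kP(N<\infty)\le\int\Psi(\theta)\,\Pi(d\theta),\qquad\Psi(\theta)=E\big[L_N(\theta)(1-a|\theta|1_{\{|\theta|\le1\}}1_O);\,N<\infty\big].$$
We show that $\Psi\le1$ everywhere once $m$ is large in terms of $k_1$ alone. This is clear at $\theta=0$.

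(c) *The case $|\theta|>m^{-1/5}$.* By Proposition 1,
$$\Psi(\theta)\le\sum_{n\ge m}\exp(-cnm^{-4/5})\le Cm^{4/5}\exp(-cm^{1/5}),$$
which is at most one for large $m$.

(d) *The case $0<|\theta|\le m^{-1/5}$.* Here $M=\lfloor|\theta|^{-5}\rfloor\ge m$. By (A1) and (A2),
$$|E_Q[g_\theta(\omega_1,\omega_2)Y_1Y_2]|\le C|\theta|\le CM^{-1/5}.$$
In view of (A4), Lemma 2 applies with $K=g_\theta$, $V=W$, $V'=Z$ and an absolute $R$. Using (A5) for $\varepsilon_N$, we obtain
$$|E_Q[\zeta_N;N\le M]|\le Cm^{-1/50}.$$
Lemma 3 gives $Q(N>M)+Q(O,\,N\le M)\ge1/2$. Since $a|\theta|\le1$, it follows that
$$Q(N\le M)-a|\theta|\,Q(O,\,N\le M)\le1-a|\theta|/2.$$
Lemma 1 now gives
$$\Psi(\theta)\le1-|\theta|\,(a/2-Cm^{-1/50}),$$
which is at most one for large $m$. This proves (i).

For (ii), take $b=0$ in Lemma 4. The probability on the right is the probability that
$$(1+t)^{-1/2}\exp\big[\mathbb W(t)^2/\{2(1+t)\}\big]$$
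ever exceeds $k$. This process is a continuous positive martingale that starts at one and tends to zero, so the probability is $1/k$. Part (i) supplies the matching upper bound. ∎

### Proof of Corollary 1

Since $|Z_n|\le3n/2$, we have $B_n\le\exp\{Z_n^2/(2n)\}\le e^{9n/8}$. Take $m=m(2)$ and $k_0=e^{9m/8}$. No threshold $k\ge k_0$ can be reached before time $m$, so Theorem 1 applies. ∎

### Proof of Theorem 2

(a) *The spectrum.* The functions $e^{i\pi lu/2}$ with $l$ odd form an orthonormal basis for the uniform law on $[-1,1]$. Direct integration shows that they are eigenfunctions of the kernel $\operatorname{sgn}(u-u')$, with eigenvalues $2/(i\pi l)$. Hence $H$ has operator norm $\nu=12/\pi^2$, and
$$\psi_\pm(u,v)=\sqrt2\,\sin\{\pi(u\mp v)/2\}$$
are normalized eigenfunctions with eigenvalues $\pm\nu$. They are odd, so they have mean zero under every $Q_\theta$. The kernel $g_0$ is the compression of $H$ to functions of mean zero. It therefore also has norm $\nu$, with the same two eigenfunctions.

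(b) *A maximal estimate.* Put $M=\lfloor|\theta|^{-5}\rfloor$ and $\ell=\log\log M$. We claim that
$$E_Q\max_{n\le M}|\xi_n|\le(\nu+o(1))\,\ell\qquad(\theta\to0).\tag{A9}$$
For a fixed kernel, this constant is the one in the law of the iterated logarithm (Dehling, 1989). We need the bound in expectation while the kernel and the law vary.

Fix $\nu'>\nu$ and a small $\epsilon>0$. Constants in this step may depend on both. Choose a finite part $\sum_{j\le r}\nu_j\psi_j\otimes\psi_j$ of the spectral expansion of $g_0$, with all $\nu_j\ne0$, within $L^2$ distance $\eta$ of $g_0$. The $\psi_j$ are bounded because $g_0$ is. Let
$$\tilde\psi_j=\psi_j-E_Q\psi_j,\qquad K=g_\theta-\sum_{j\le r}\nu_j\tilde\psi_j\otimes\tilde\psi_j.$$
For small $\theta$, the kernel $K$ is canonical and uniformly bounded, with $\|K\|_2\le2\eta$.

Let $n\ge\ell^{10}$ and $\ell\le x\le\ell^2$. If $\eta$ is a sufficiently small multiple of $\epsilon$, then (A3) gives $Q(|\xi_n(K)|\ge\epsilon x)\le Ce^{-x}$. Furthermore,
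$$|\xi_n-\xi_n(K)|\le\frac{\nu|\Sigma_n|^2}{2(n-1)}+C,\qquad\Sigma_n=\sum_{i\le n}\big(\tilde\psi_j(\omega_i)\big)_{j\le r}.$$
The summands of $\Sigma_n$ are bounded and centered, and their covariance matrix tends to the identity. Bernstein's inequality, applied along a fine finite net of directions, gives $Q(|\Sigma_n|^2\ge2nz)\le Ce^{-(1-\epsilon)z}$ for $0\le z\le\ell^2$ and small $\theta$. Since $\nu'>\nu>1$, a small enough $\epsilon$ yields
$$Q(|\xi_n|\ge x)\le Ce^{-x/\nu'}.$$
Using (A4) for $x>\ell^2$ and integrating, we obtain
$$E_Q(|\xi_n|-\nu'\ell)_+^2\le Ce^{-\ell}=C/\log M.$$

Cover the integers in $[\ell^{10},M]$ by $O(\log M)$ blocks $[n',n]$ with $n-1\le(1+\epsilon)(n'-1)$. For $j$ in such a block,
$$|\xi_j|\le(1+\epsilon)\Big\{\nu'\ell+\Big(\frac{j-1}{n-1}|\xi_j|-\nu'\ell\Big)_+\Big\}.$$
The positive part is a submartingale in $j$. By Doob's inequality, its maximum over the block has second moment at most $C/\log M$. Its maximum over all blocks therefore has bounded expectation. The indices $n<\ell^{10}$ contribute $O(\log\ell)$ by (A4). Letting $\epsilon\downarrow0$ and $\nu'\downarrow\nu$ proves (A9).

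(c) *Upper bounds.* Combine Lemma 1 for $a=0$ with (A9) and $|\varepsilon_n|\le C$. Uniformly in $N$,
$$E[L_N(\theta);N<\infty]\le1+(\nu+o(1))\,|\theta|\log\log(1/|\theta|)\qquad(\theta\to0).$$
Outside any fixed neighborhood of zero, the left side is at most $\sum_nEL_n(\theta)$, which is bounded by Proposition 1. Integrating against $\Pi$ proves (i).

Under $TN(0,\kappa^2,-1,1)$, the prior mean of $|\theta|$ is asymptotic to $\frac32\sqrt{2/\pi}\,\kappa$. Values of $|\theta|$ outside $[\kappa^2,\kappa^{1/2}]$ contribute $o(\kappa)$ to the excess over one. Inside that range, $\log\log(1/|\theta|)\sim\log\log(1/\kappa)$. Since $3\nu/2=18/\pi^2$, the upper bound in (ii) follows.

(d) *The lower bound.* Fix $\epsilon\in(0,1)$ and put
$$m'=\lceil\kappa^{-2.2}\rceil,\qquad M'=\lfloor\kappa^{-2.8}\rfloor,\qquad x=\sqrt{2(1-\epsilon)\log\log(1/\kappa)}.$$
Let $V_n^\pm=\sum_{i\le n}\psi_\pm(\omega_i)$ and
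$$N_\pm=M'\wedge\inf\{n\ge m':|V_n^\pm|\ge x\sqrt n\}.$$
Define $N=N_+$ if $Z_{m'}>0$ and $N=N_-$ otherwise. This is a bounded stopping time, and $N\ge m$ for small $\kappa$.

The set $\{|\theta|>\kappa^{0.96}\}$ has prior mass $o(\kappa)$. On its complement $M'\gamma\le C\kappa^{1.04}$, so (A7) and $e^t\ge1+t$ give
$$EL_N(\theta)\ge1+\theta E_Q\xi_N-C|\theta|-o(\kappa).\tag{A10}$$
By (A4), $\max_{n\le M'}|\xi_n|$ has $L^2$ norm at most $C\log M'$. Hence $\theta E_Q\xi_N=o(\kappa)$ when $|\theta|<\kappa^{1.05}$.

Now let $\kappa^{1.05}\le\theta\le\kappa^{0.96}$. All estimates below are uniform in this range. By (A2) and Chebyshev's inequality,
$$Q(Z_{m'}\le0)\le C/(m'\theta^2)\le C\kappa^{0.1}.$$
The Cauchy–Schwarz inequality then gives $E_Q\xi_N=E_Q\xi_{N_+}+o(1)$.

The kernel $K=g_\theta-\nu\,\psi_+\otimes\psi_+$ is canonical, and $E_Q[K(\omega_1,\omega_2)\psi_+(\omega_1)\psi_+(\omega_2)]=O(\theta)$ by step (a). Lemma 2, applied with $V=V'=V^+$ and the times $m',M'$, gives $E_Q\xi_{N_+}(K)=o(1)$. Also $\xi_n(\psi_+\otimes\psi_+)\ge(V_n^+)^2/(2n)-2$. Therefore
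$$E_Q\xi_N\ge\frac{\nu x^2}2\,Q\big(|V_n^+|\ge x\sqrt n\text{ for some }n\in[m',M']\big)-C.$$

The last probability tends to one. To see this, let $t=\lceil\log(1/\kappa)\rceil$ and $n_j=m't^j$. At least $ct/\log t$ of the $n_j$ lie below $M'$. The events
$$\{V_{n_j}^+-V_{n_{j-1}}^+\ge x(\sqrt{n_j}+\sqrt{n_{j-1}})\}$$
are independent, and each forces a crossing at $n_{j-1}$ or $n_j$. The standardized threshold is $x(1+o(1))$. By the Berry–Esseen theorem, each event has probability at least $t^{-1+\epsilon/2}$ for small $\kappa$. The probability that none occurs is thus at most $\exp(-ct^{\epsilon/2}/\log t)\to0$.

Negative $\theta$ is treated in the same way, using $\psi_-$ and the eigenvalue $-\nu$. For $\kappa^{1.05}\le|\theta|\le\kappa^{0.96}$ we conclude that
$$\theta E_Q\xi_N\ge\nu(1-\epsilon-o(1))\,|\theta|\log\log(1/\kappa).$$
Integrating (A10) and letting $\epsilon\downarrow0$ completes the proof. ∎

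### Proof of Theorem 3

We bound the Gaussian probability in Lemma 4 from below. Write $t=\log(2\log k)+r$. As $k\to\infty$, locally uniformly in $r$,
$$G_k(t)^2=2\log k+\log(2\log k)+r+e^{-r}+o(1).$$
Hence
$$k\,G_k(t)\,\phi(G_k(t))\to\chi(r):=(2\pi)^{-1/2}\exp\{-(r+e^{-r})/2\}.$$
The substitution $z=e^{-r}$ shows that $\int\chi=1$.

The process $U$ is stationary Gaussian with covariance $e^{-|s|/2}$. For this covariance, Pickands' (1969) theorem gives
$$P\Big(\max_{[0,T]}|U|>x\Big)\sim Tx\phi(x)\qquad(x\to\infty)$$
for each fixed $T>0$.

Choose finitely many disjoint compact $r$-intervals $J_i$. Under $t=(1-2b)s$, they correspond to $s$-intervals of lengths $|J_i|/(1-2b)$, separated by gaps that do not depend on $k$. On each, replace the boundary by its maximum. The resulting crossing event has probability
$$\frac{|J_i|\min_{J_i}\chi+o(1)}{(1-2b)\,k}.$$

Crossings in two different intervals force $|U(s)\pm U(s')|>2\sqrt{2\log k}$ for one choice of sign, with $s$ in the first interval and $s'$ in the second. The variances of these variables are at most some fixed number less than $4$. By the Borell–Tsirelson inequality, such a double crossing has probability $o(1/k)$.

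Bonferroni's inequality now shows that the iterated lower limit in Theorem 3 is at least
$$\frac1{1-2b}\sum_i|J_i|\min_{J_i}\chi.$$
These sums can be made arbitrarily close to $\int\chi=1$, which proves the theorem. ∎
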